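# A Simplex Proof of the Multiverse Loss Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiverse loss of Littwin and Wolf trains $m$ softmax classifiers on one representation and requires the $m$ weight vectors of each class to be orthogonal. Their main theorem bounds the cost of this requirement by the $m-1$ smallest eigenvalues of the kernel matrix. Its proof rests on a system of quadratic equations, whose solvability is argued by counting parameters. We replace the system by one formula, which places the weights of each class at the vertices of a regular simplex. The resulting proof is short, has no genericity assumption, and gives explicit constants.

## 1. Introduction

A network with several classification heads might be expected to lose accuracy when the heads are forced to be orthogonal. Littwin and Wolf [7] gave a reason why it need not: the heads can differ along directions that the features hardly use.

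Their main result [7, Thm. 4] makes this quantitative. Let $L^*$ be the optimal loss of one classifier, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the kernel matrix. Then there are $m$ classifiers, orthogonal in each class, whose total loss exceeds $mL^*$ by at most $\sum_{l=1}^{m-1}A_l\lambda_{d-l+1}$, for bounded parameters $A_l$.

The original proof fixes one optimal classifier and solves for the other $m-1$. We treat all $m$ alike. From each optimal weight vector we delete the component along the last $m-1$ eigenvectors, which leaves a vector $g$. We then take the vectors

$$g+\|g\|u_1,\ \dots,\ g+\|g\|u_m,$$

where $u_1,\dots,u_m$ form a regular simplex in the span of those eigenvectors, with pairwise inner products $-1$. These vectors are orthogonal by inspection, and they give $A_l\le\frac m4\|F^*\|_F^2$ for any optimal weight matrix $F^*$.

The complete proof consists of Eq. 1, Lemma 1 and the proof of Thm. 2. Independently of it, we give short treatments of the companion theorems of [7]. Two of these need a change of hypothesis, as we show by examples.

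## 2. Related work

The only earlier proof that we know of is the one in [7]. We keep two of its ideas: moving an optimal classifier along the last eigenvectors, and bounding the resulting loss to second order. For $m=2$, that proof divides by inner products that may vanish. For general $m$, it imposes $\binom m2$ equations per class and compares their number with the number of unknowns. Such a count provides neither a real solution nor a bound on its size. In contrast, the proof below has no equations to solve and no division.

Malkiel and Wolf [6] apply the multiverse loss to language models, using many more heads. Gillis et al. [5] report that, in their architecture, an orthonormality penalty on the heads has almost no effect on the diversity of the predictions. Those findings are empirical, whereas our subject is the bound itself.

Both of our ingredients are classical, and both are proved below. Lemma 1 is a form of Böhning's curvature bound for multinomial logistic regression [1]. We obtain it from Popoviciu's variance inequality, which avoids the entrywise Hessian computation of [7]. The fact that one extra coordinate turns a regular simplex into an orthogonal basis is the simplest example of a Naimark complement [2, 4].

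Simplices also appear in fixed classifiers [9] and in neural collapse [8]. There the vertices correspond to different classes. Here they correspond to different heads for the same class.

## 3. Preliminaries and notation

We follow the notation of [7], which is listed in Tab. 1.

| Symbol | Meaning |
|---|---|
| $c\ge2$ | Number of classes, indexed by $j,k$ |
| $m$ | Number of classifiers, indexed by $r,s$ |
| $D=[d_1\dots d_n]$ | $d\times n$ matrix of features, with labels $y_i$ |
| $F=[f_1\dots f_c]$, $b$ | $d\times c$ weight matrix, and biases in $\mathbb R^c$ |
| $K=DD^\top$ | Kernel matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ |
| $F^*,b^*,L^*$ | A minimizer of the loss, and the minimal value |
| $\mathbf 1_c$ | Vector of $c$ ones |

*Table 1. Notation.*

With logits $a_{ij}=d_i^\top f_j+b_j$, the cross entropy loss and the joint loss of $m$ classifiers are

$$L(F,b)=\sum_{i=1}^n\Big(\log\sum_{j=1}^c e^{a_{ij}}-a_{iy_i}\Big),\qquad J=\sum_{r=1}^mL(F^r,b^r).$$

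As in [7], the minimum of $L$ is taken to be attained. Adding one vector to all columns of $F$ changes all logits of a sample by the same amount, and so leaves $L$ unchanged. We call this a *shift*.

Along a line in parameter space, the logits have the form $a_{ij}+tz_{ij}$. Let $\varphi(t)$ be the loss on this line, and let $p_i(j)\propto e^{a_{ij}+tz_{ij}}$ be the softmax probabilities. Differentiating twice gives

$$\varphi''(t)=\sum_i\Big[\sum_jp_i(j)z_{ij}^2-\Big(\sum_jp_i(j)z_{ij}\Big)^2\Big]=\sum_i\operatorname{Var}_{j\sim p_i}(z_{ij}).\tag{1}$$

## 4. Properties of orthogonal classifiers

The following lemma bounds the cost of moving away from a minimizer.

**Lemma 1.** *For every $d\times c$ matrix $\Psi=[\psi_1\dots\psi_c]$,*

$$L(F^*+\Psi,b^*)\le L^*+\frac14\sum_j\psi_j^\top K\psi_j.$$

*Proof.* Let $\varphi(t)=L(F^*+t\Psi,b^*)$, so that $z_{ij}=d_i^\top\psi_j$. A variance is at most the mean squared distance from the midpoint of the range. Hence

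$$\operatorname{Var}_{j\sim p_i}(z_{ij})\le\frac14\max_{j\ne k}(z_{ij}-z_{ik})^2\le\frac12\sum_jz_{ij}^2.$$

By Eq. 1, $\varphi''\le\frac12\sum_j\psi_j^\top K\psi_j$. Optimality gives $\varphi'(0)=0$, and integrating twice proves the claim. ∎

### 4.1. Full rank representations

We first recall why orthogonality is restrictive at full rank [7, Thms. 1 and 2]. This serves as motivation and is not used later.

**Theorem 1.** *Let $F^1,b^1$ and $F^2,b^2$ minimize $L$. Assume either that $[D^\top\ \mathbf 1_n]$ has rank $d+1$, or that $D$ has rank $d$ and $b^1=b^2$. Then $F^2-F^1=v\mathbf 1_c^\top$ for some $v\in\mathbb R^d$, and $b^2-b^1$ is a multiple of $\mathbf 1_c$. If also $f_j^1\perp f_j^2$ for all $j$, then all $f_j^1$ lie on the sphere $x^\top(x+v)=0$.*

*Proof.* Put $\psi_j=f_j^2-f_j^1$ and $\beta_j=b_j^2-b_j^1$. By Eq. 1 the loss is convex, so it is constant on the segment between the minimizers. Every variance in Eq. 1 therefore vanishes there. The probabilities are positive, so $d_i^\top(\psi_j-\psi_k)+\beta_j-\beta_k=0$ for all $i,j,k$. Either assumption now gives $\psi_j=\psi_k$ and $\beta_j=\beta_k$. The last claim is the equation $f_j^{1\top}f_j^2=0$. ∎

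The statement in [7] assumes only that $D$ has rank $d$, and the proof there treats zero biases. With arbitrary biases more is needed. For $D=[1\ \ 1]$ and $y=(1,2)$, both $F=0,\ b=0$ and $F=[1\ \ 0],\ b=(-1,0)^\top$ are minimizers.

### 4.2. The multiverse bound

For two classifiers, the construction uses the diagonals of a square: if $v$ is a unit vector orthogonal to $g$, then $g+\|g\|v$ and $g-\|g\|v$ are orthogonal. For $m$ classifiers, a regular simplex takes the place of the pair $\pm v$.

The next theorem is [7, Thm. 4] with explicit constants, and its case $m=2$ is [7, Thm. 3]. It covers every $m\ge2$ for which the eigenvalues in the bound are defined.

**Theorem 2.** *Let $2\le m\le d+1$, and let $F^*,b^*$ be any minimizer of $L$. There are classifiers $F^1,b^1,\dots,F^m,b^m$ with $f_j^r\perp f_j^s$ for all $j$ and all $r\ne s$, such that*

$$mL^*\le J\le mL^*+\sum_{l=1}^{m-1}A_l\lambda_{d-l+1},\qquad 0\le A_l\le\frac m4\|F^*\|_F^2.$$

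*If $m\le d$, all $f_j^r$ can be taken nonzero, after adding an arbitrarily small $\varepsilon>0$ to the bound on $A_l$.*

*Proof.* Let $v_1,\dots,v_{m-1}$ be orthonormal with $Kv_l=\lambda_{d-l+1}v_l$, and let $V$ be their span. Identify $V$ isometrically with the hyperplane $\mathbf 1_m^\perp\subset\mathbb R^m$. Let $u_r\in V$ correspond to $\sqrt m\,e_r-\mathbf 1_m/\sqrt m$, where $e_r$ is the $r$th standard basis vector. For $v\in V$, the product $u_r^\top v$ is then $\sqrt m$ times the $r$th coordinate of $v$. Therefore

$$u_r^\top u_s=-1\ \ (r\ne s),\qquad\sum_ru_r=0,\qquad\sum_r(v_l^\top u_r)^2=m.\tag{2}$$

Write $f_j^*=g_j+h_j$ with $g_j\perp V$ and $h_j\in V$, and set

$$f_j^r=g_j+\|g_j\|u_r,\qquad b^r=b^*.\tag{3}$$

For $r\ne s$ we have $f_j^{r\top}f_j^s=\|g_j\|^2-\|g_j\|^2=0$.

The lower bound on $J$ holds by the definition of $L^*$. For the upper bound, note that $\psi_j^r=f_j^r-f_j^*=\|g_j\|u_r-h_j$ lies in $V$, so

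$$\psi_j^{r\top}K\psi_j^r=\sum_{l=1}^{m-1}\lambda_{d-l+1}(v_l^\top\psi_j^r)^2.$$

Summing Lemma 1 over $r$ gives the upper bound with

$$A_l=\frac14\sum_{j,r}\big(\|g_j\|\,v_l^\top u_r-v_l^\top h_j\big)^2=\frac m4\sum_j\big(\|g_j\|^2+(v_l^\top h_j)^2\big)\le\frac m4\|F^*\|_F^2,$$

where the second equality uses Eq. 2.

Finally, if $m\le d$ then $V^\perp\ne\{0\}$. First shift $F^*$ by a sufficiently short vector of $V^\perp$ other than $-g_1,\dots,-g_c$. This gives a minimizer for which every $g_j$, and hence every $f_j^r$, is nonzero. ∎

If the last $m-1$ eigenvalues vanish, then $D^\top\psi_j^r=0$. In that case all $m$ classifiers give the same probabilities on every sample, and $J=mL^*$.

**Comparison with the original construction.** The proof in [7] sets $F^1=F^*$, which the statement does not require and Eq. 3 does not do. That choice forces the corrections $\psi_j^r\in V$ to satisfy

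$$h_j^\top\psi_j^r=-\|f_j^*\|^2\qquad(r\ge2).\tag{4}$$

This has no solution when $h_j=0\ne f_j^*$. The case arises naturally: if $V\subseteq\ker K$, a minimizer with least $\|F^*\|_F$ has $h_j=0$ for all $j$.

When a solution exists, the constants of [7] also depend on $F^*$. To compare them with ours, shift $F^*$ so that its columns sum to zero. Let $\bar\psi^r$ be the mean of $\psi_j^r$ over $j$. Eq. 4 gives $\sum_jh_j^\top(\psi_j^r-\bar\psi^r)=-\|F^*\|_F^2$. For $F^*\neq0$, the Cauchy–Schwarz inequality shows that the average of the $m-1$ constants of [7] is

$$\frac{c}{2(m-1)}\sum_{r\ge2}\sum_j\|\psi_j^r-\bar\psi^r\|^2\ \ge\ \frac c2\cdot\frac{\|F^*\|_F^4}{\sum_j\|h_j\|^2}\ \ge\ \frac c2\|F^*\|_F^2.$$

These constants thus grow at least quadratically with $\|F^*\|_F$. They also diverge as the $h_j$ tend to zero with $\|F^*\|_F$ fixed, while those of Thm. 2 stay bounded.

**$S_w$-orthogonality.** A variant in [7] asks for $f_j^{r\top}S_wf_j^s=0$, where $S_w$ is the within class covariance. For invertible $S_w$, the change of variables indicated there applies: use Thm. 2 on $S_w^{-1/2}D$, and multiply the resulting weights by $S_w^{-1/2}$. The bound then holds with $S_w^{-1/2}KS_w^{-1/2}$ and $S_w^{1/2}F^*$ in place of $K$ and $F^*$. Since $K\succeq nS_w$, the eigenvalues in this version are all at least $n$.

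## 5. Fisher spectrum bounds

We now turn to the two remaining theorems of [7]. This section is independent of Sec. 4. Let $S_b\succeq0$ and $S_w\succ0$ be the between class and within class covariances. The Fisher ratio of $v\ne0$ is $\sigma(v)=v^\top S_bv/v^\top S_wv$. The Fisher spectrum $\gamma_1,\dots,\gamma_d$ consists of the eigenvalues of $B=S_w^{-1/2}S_bS_w^{-1/2}$.

Stack two nonzero centered samples $x_1,x_2$ into a vector $x\in\mathbb R^{2d}$. The Joint Bayesian method [3] models $x$ as a centered Gaussian. Its covariance is $\Sigma_H$ if the samples share a class and $\Sigma_I$ otherwise, where

$$\Sigma_H=\begin{pmatrix}S_b+S_w&S_b\\S_b&S_b+S_w\end{pmatrix},\qquad\Sigma_I=\begin{pmatrix}S_b+S_w&0\\0&S_b+S_w\end{pmatrix}.$$

After the normalizing constants are removed, the ratio of the two log densities is

$$R=\frac{x^\top\Sigma_H^{-1}x}{x^\top\Sigma_I^{-1}x}.$$

According to [7, Thm. 5], $1-2T\le R\le1+6T$ whenever both vectors $(S_b+S_w)x_k$ have Fisher ratio below $T$. The proof there uses $(S_b+S_w)^{-1}x_k$ instead. The upper bound fails under both readings, as the following example shows.

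Let $\delta=0.01$. Take five classes in the plane, with means $0$ and $\sqrt{5/4}\,(\pm\sqrt\delta,\pm\sqrt{1-\delta})$. Each class has four samples, at offsets $(\pm\sqrt{1-\delta},\pm\sqrt\delta)$ from its mean. Then

$$S_b=\operatorname{diag}(\delta,1-\delta),\qquad S_w=\operatorname{diag}(1-\delta,\delta),\qquad S_b+S_w=I.$$

The samples $x_1=-x_2=(\sqrt{1-\delta},\sqrt\delta)^\top$ have Fisher ratio $0.0198/0.9802$, which is below $T=0.03$. However, $R=x_1^\top S_w^{-1}x_1=2>1+6T$.

Using $S_w^{-1}$ in the hypothesis restores the conclusion, with better constants.

**Theorem 3.** *If $\sigma(S_w^{-1}x_1)\le T$ and $\sigma(S_w^{-1}x_2)\le T$, then $(1+2T)^{-1}\le R\le1+T$.*

*Proof.* Applying $S_w^{-1/2}$ to the data preserves $R$ and the hypothesis, and so does rescaling $x$. We may therefore assume that $S_w=I$ and $\|x\|=1$. Then

$$x^\top\Sigma_Ix\le1+T,\qquad x^\top\Sigma_Hx=1+(x_1+x_2)^\top S_b(x_1+x_2)\le1+2T.$$

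Each of the two matrices satisfies $\Sigma\succeq I$. Together with the Cauchy–Schwarz inequality, this gives $(x^\top\Sigma x)^{-1}\le x^\top\Sigma^{-1}x\le1$. Applying these bounds to the numerator and denominator of $R$ proves the claim. ∎

The last result is [7, Thm. 6], with $m\theta$ in place of $\sqrt m\,\theta$. It is an easy case of Ky Fan's maximum principle.

**Theorem 4.** *If $f^1,\dots,f^m$ are nonzero and $S_w$-orthogonal, and $\sigma(f^r)\ge\theta\ge0$ for all $r$, then $\sum_k\gamma_k\ge m\theta$.*

*Proof.* The vectors $w_r=S_w^{1/2}f^r/\|S_w^{1/2}f^r\|$ are orthonormal, and $w_r^\top Bw_r=\sigma(f^r)$. Complete them to an orthonormal basis. Since $B\succeq0$, we get $\operatorname{tr}B\ge\sum_{r=1}^mw_r^\top Bw_r\ge m\theta$. ∎

## 6. Conclusions

The multiverse bound follows from a variance estimate and a single regular simplex, shared by all classes. The price of orthogonality is at most $\frac m4\|F^*\|_F^2$ times the sum of the $m-1$ smallest eigenvalues of $K$, and Eq. 3 gives classifiers that meet this bound in closed form.
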